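# Multi-Source Inference under Unknown Transport Maps: Only Bayes Risks Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source prediction-powered inference handles domain shift by transporting source covariates onto the target. Its guarantee requires the transport error to be negligible at the root-$n$ scale. We determine the smallest asymptotic volume of a uniformly valid confidence region when the transport maps are unknown measurable maps. The setting is smooth convex M-estimation in fixed dimension, with $n$ labeled target observations and finitely many labeled or unlabeled sources of comparable size. The lower bounds assume that the transported covariates have no atoms and that the label has a conditional density or is discrete.

Unlabeled sources help only through covariates that the maps are known to leave fixed. The value of labeled sources depends on a known bound $\delta_n$ on the error of predictors of the conditional label distribution, one for the target and one for each labeled source. If $n^{-1/2}\ll\delta_n\ll n^{-1/4}$, the optimal volume is obtained by projecting the influence function onto the losses of the Bayes predictor under proper scoring rules. If $\delta_n\gg n^{-1/4}$, the transported source covariates are worthless to first order. In both regimes a closed-form estimator attains the bound without estimating any map, using only sample averages from the sources.

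## 1 Introduction

Data collected elsewhere often describe the phenomenon of interest in different coordinates. Hospitals use different scanners, and surveys use different instruments. A standard model for this situation posits a map that carries the source covariate distribution to the target distribution and preserves the conditional law of the label (Courty et al., 2017; Ge et al., 2024).

Prediction-powered inference (PPI) uses auxiliary data and machine learning predictions to shorten confidence intervals (Angelopoulos et al., 2023, 2024), and it extends to several predictors (Cowen-Breen et al., 2026). Li, Jiang and Zhang (2026) brought the transport model into this literature. Their multi-source method, MPPI, aligns each source with the target and chooses weights that minimize the volume of the confidence region. Its optimality is relative to that class of weights. Its validity rests on their Assumption 11, which requires the estimated maps to bias the scores by $o_p(n^{-1/2})$. This is less than the usual estimation error of even a parametric map. The following question therefore remains.

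*If the sources are transports of the target, but the maps are unknown, how small can a valid confidence region be?*

Existing efficiency theory does not answer it. Bounds are known without shift (Robins et al., 1994; Xu et al., 2025; Lee and Kim, 2026), and PPI has been studied under covariate shift (Zou et al., 2026). General theories of data fusion cover sources that share specified marginal or conditional distributions with the target (Li and Luedtke, 2023; Graham et al., 2024). An unknown transport imposes a different restriction. The conditional label distribution, viewed as a random probability measure, must have the same law in every domain. In the language of Blackwell (1953), the domains are equivalent experiments, so they have the same Bayes risk in every decision problem.

We use this equivalence to construct an estimator. Each labeled domain scores its own predictor with a list of proper scoring rules. The differences between the average scores have means close to zero and serve as control variates. No alignment takes place, and the covariate spaces may differ.

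Our main result is that no other method does better. For smooth convex M-estimation, with atomless transported covariates and a conditional label density, we identify the optimal volume including its constant. Let $\delta_n$ bound the error of the predictors in the target and the labeled sources.

1. If $n^{-1/2}\ll\delta_n\ll n^{-1/4}$, comparing Bayes risks extracts all first-order information in the labeled sources. This can greatly reduce the variance of a correctly specified regression, where unlabeled data give no gain.
2. If $\delta_n\gg n^{-1/4}$, it is optimal to discard the transported source covariates.
3. Unlabeled sources contribute only through covariates known to be unchanged. If there are no such covariates and no source labels, the classical region is optimal.

Several ingredients come from earlier work. The representation of proper scoring rules is due to Savage (1971); see also Gneiting and Raftery (2007). Williamson et al. (2023) exploit the second-order bias of plug-in Bayes risks, and the resulting $n^{-1/4}$ condition is familiar from Chernozhukov et al. (2018). Defining a model by the accuracy of given predictors follows Balakrishnan et al. (2023). Randomization over small cells is a standard lower-bound device (Robins et al., 2009), and Ben-David et al. (2010) prove related impossibility results for prediction from unlabeled data.

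The new step is the converse. We assume no smoothness of the maps or the distributions, so there need not be any differentiable family of maps from which to compute a tangent space. We show instead that every local perturbation orthogonal to the Bayes losses can be undone by randomizing the covariates without looking at the label. The argument uses the randomization criterion of Blackwell (1953) and Le Cam (1964). We then hide this randomization inside deterministic, invertible maps.

Section 2 defines the model. Section 3 gives the estimator, the matching bounds and examples. Section 4 discusses their scope. Proofs are in the Supplementary Material.

## 2 Model Setup

Domain $0$ is the target and domains $1,\dots,S$ are sources. In domain $s$, the pair $(X,Y)$ has law $P_s$, where $X=(W,V)$. The component $W$ is recorded in the same way everywhere and may be absent. The component $V$ is subject to shift and takes values in a space that may depend on $s$. All spaces are standard Borel.

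We observe mutually independent i.i.d. samples of sizes $N_s$, with $N_0=n$. Labels are observed in the domains of a set $L$ that contains $0$. The other domains provide only $X$.

**Assumption 1.** For each $s$ there is a measurable map $T_s$ that leaves $W$ unchanged, carries the covariate law of $P_s$ to that of $P_0$, and satisfies $P_s(Y\in\cdot\mid X=x)=P_0(Y\in\cdot\mid X=T_s(x))$ almost everywhere. The map $T_0$ is the identity.

Without $W$, this is the transport model of Li, Jiang and Zhang (2026), who also require an inverse map. Our upper bound does not need an inverse. Our lower bound holds even when every map is required to have one.

The parameter $\theta^*=\theta(P_0)$ minimizes $E_{P_0}\ell_\theta(X,Y)$ over a compact convex set $\Theta\subset\mathbb R^p$. Write
$$\psi=-\nabla\ell_{\theta^*}(X,Y),\qquad A=E_{P_0}\nabla^2\ell_{\theta^*}(X,Y),\qquad \varphi=A^{-1}\psi .$$

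**Assumption 2.** The loss is convex and twice differentiable in $\theta$. On $\Theta$, its gradient, its Hessian and the Lipschitz constant of its Hessian are bounded by $G_1(x)+G_2(y)$, for fixed nonnegative functions $G_1,G_2$. For a fixed constant $C_0$, we have $E_{P_0}(G_1^3+G_2^3)<C_0$, and each of $\operatorname{dist}(\theta^*,\partial\Theta)$, $\lambda_{\min}(A)$ and $\lambda_{\min}(\operatorname{cov}\psi)$ exceeds $1/C_0$.

These conditions make the target-only estimator $\widehat\theta^{(0)}$ uniformly asymptotically linear, with influence function $\varphi$.

**Assumption 3.** The numbers $p$ and $S$ are fixed, and $N_s/n\to\rho_s\in(0,\infty)$.

Put $r_L=(\sum_{s\in L}\rho_s)^{-1}$ and $r_+=(\sum_{s=0}^S\rho_s)^{-1}$. These are the target's limiting shares of the labeled data and of all data.

To describe predictions, fix a measurable feature map $e$ from the label space into the unit ball of $\ell^2$, such that $E\,e(Y)$ determines the law of $Y$. For binary labels one can take $e(y)=y$. For real labels one can take $e_l(y)=2^{-l}1\{y\le q_l\}$, where $(q_l)$ lists the rationals. Let
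$$m_s(x)=E_{P_s}\{e(Y)\mid X=x\}.$$
Each labeled domain has a predictor $f_s$ of $m_s$, with values in the unit ball. The predictors are nonrandom and may depend on $n$. Predictors trained on independent data are covered by conditioning on those data.

**Assumption 4.** For a known sequence $\delta_n$, we have $\|f_s-m_s\|_{L^2(P_s)}\le\delta_n$ for all $s\in L$.

The assumption is vacuous if $\delta_n\ge2$, so predictors with no guarantee are included. Nothing is assumed about predictors attached to unlabeled sources.

Let $\mathcal M_n$ be the set of tuples $\mathbf P=(P_0,\dots,P_S)$ satisfying Assumptions 1, 2 and 4. Assumption 3 is in force throughout. A sequence of jointly measurable regions $C_n$ is *honest* at level $1-\alpha\in(0,1)$ if
$$\liminf_{n\to\infty}\ \inf_{\mathbf P\in\mathcal M_n}\Pr\nolimits_{\mathbf P}\{\theta(P_0)\in C_n\}\ge1-\alpha .$$
We write $v(\Sigma)$ for the volume of $\{h:h^\top\Sigma^{-1}h\le\chi^2_{p,1-\alpha}\}$, which is proportional to $(\det\Sigma)^{1/2}$.

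## 3 Inference under Unknown Domain Shift

### 3.1 Methodology

For a function $\Psi(w,z)$ that is smooth in $z\in\ell^2$, define
$$B_\Psi(w,z,y)=\Psi(w,z)+\langle\nabla_z\Psi(w,z),\,e(y)-z\rangle. \tag{1}$$
If $\Psi$ is concave in $z$, then $B_\Psi$ is a proper loss for the prediction $z$. In that case $B_\Psi(W,m_s(X),Y)$ is the loss of the Bayes predictor, and its mean is the Bayes risk. Under Assumption 1 its law does not depend on $s$.

Let $g_1,g_2,\dots$ list the indicators of a countable algebra that generates the $\sigma$-field of $W$, with repetitions allowed. The *dictionary of degree $d$* consists of the functions $\Psi(w,z)$ equal to some $g_i(w)$ times a monomial of degree at most $d$ in finitely many coordinates of $z$. Define
$$\mathcal B_d=\overline{\operatorname{span}}\{B_\Psi(W,m_0(X),Y):\Psi\text{ in the dictionary of degree }d\}\subset L^2(P_0),$$
and let $\Pi_d$ be the orthogonal projection onto $\mathcal B_d$, applied coordinatewise. Then
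$$\mathcal B_0=L^2(W)\ \subset\ \mathcal B_1=L^2(W,Y)\ \subset\ \mathcal B_\infty,$$
where the second equality is proved in Lemma 1. Every monomial is a difference of polynomials that are concave on the unit ball, so $\mathcal B_\infty$ is a closed span of Bayes losses. For $d\in\{1,\infty\}$, set
$$\Sigma_d=r_+\operatorname{cov}(\Pi_0\varphi)+r_L\operatorname{cov}(\Pi_d\varphi-\Pi_0\varphi)+\operatorname{cov}(\varphi-\Pi_d\varphi). \tag{2}$$
The three terms correspond to the parts of $\varphi$ that can be averaged over all data, over the labeled data, and over the target alone.

To construct the estimator, list the dictionary of degree $d$ as $\Psi_1,\Psi_2,\dots$. Rescale each element so that $|B_{\Psi_j}|\le1$ and $\|\nabla_z^2\Psi_j\|\le1/2$ on the unit ball. For an observation from a labeled domain $s$, and for any observation respectively, put
$$b=\big(B_{\Psi_j}(W,f_s(X),Y)\big)_{j\le k},\qquad g=(g_j(W))_{j\le k}.$$
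When $d=1$, the vector $b$ does not depend on $f_s$.

Let $\mathbb P_0,\mathbb P_L,\mathbb P_+$ denote averages over the target, the labeled samples and all samples. Let $\widehat A$ and $\widehat\psi$ be the empirical Hessian and the negative gradient of the loss at $\widehat\theta^{(0)}$. Using covariances computed on the target sample, form the ridge coefficients
$$\widehat\Gamma_b=\widehat{\operatorname{cov}}(\widehat\psi,b)\{\widehat{\operatorname{cov}}(b)+I/k\}^{-1},\qquad
\widehat\Gamma_g=\widehat{\operatorname{cov}}(\widehat\psi,g)\{\widehat{\operatorname{cov}}(g)+I/k\}^{-1}.$$
The estimator and its estimated covariance are
$$\widehat\theta=\widehat\theta^{(0)}-\widehat A^{-1}\big\{\widehat\Gamma_b(\mathbb P_0-\mathbb P_L)b+\widehat\Gamma_g(\mathbb P_L-\mathbb P_+)g\big\}, \tag{3}$$
$$\widehat\Sigma=\widehat A^{-1}\big\{\widehat r_+\widehat{\operatorname{cov}}(\widehat\psi)+(\widehat r_L-\widehat r_+)\widehat{\operatorname{cov}}(\widehat\psi-\widehat\Gamma_gg)+(1-\widehat r_L)\widehat{\operatorname{cov}}(\widehat\psi-\widehat\Gamma_bb)\big\}\widehat A^{-1},$$
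where $\widehat r_L=n/\sum_{s\in L}N_s$ and $\widehat r_+=n/\sum_sN_s$. The confidence region is
$$\widehat C_n=\{\theta:n(\theta-\widehat\theta)^\top\widehat\Sigma^{-1}(\theta-\widehat\theta)\le\chi^2_{p,1-\alpha}\}.$$
Each source transmits its sample size and at most $2k$ averages.

### 3.2 Theoretical Properties

**Theorem 1.** Let $d\in\{1,\infty\}$, and let $k\to\infty$ with $k\le\log n$. If $d=\infty$, suppose also that $k\sqrt n\,\delta_n^2\to0$. Along every sequence of tuples in $\mathcal M_n$,
$$\sqrt n\,\widehat\Sigma^{-1/2}(\widehat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,I).$$
Hence $\widehat C_n$ is honest. At any fixed tuple that belongs to $\mathcal M_n$ for all large $n$, we have $\widehat\Sigma\to\Sigma_d$ and $n^{p/2}\operatorname{Vol}(\widehat C_n)\to v(\Sigma_d)$ in probability.

For $d=\infty$, a suitable $k$ exists whenever $\delta_n=o(n^{-1/4})$. An estimated map can still be useful for constructing $f_0$. Suppose that $f_s$ is uniformly Lipschitz, and that both $f_s$ and an independent estimate of $T_s^{-1}$ have $L^2$ error $o(n^{-1/4})$. Their composition is then accurate enough to serve as $f_0$.

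The converse needs one more condition, imposed only at the tuple where volume is evaluated.

**Assumption 5.** The fixed tuple $\mathbf P$ satisfies Assumptions 1 and 2, and it satisfies Assumption 4 with $\delta_n/2$ in place of $\delta_n$. In every domain, the conditional law of $V$ given $W$ almost surely has no atoms. Moreover, $P_0(Y\in\cdot\mid X)\ll P_0(Y\in\cdot\mid W)$ almost surely.

The last requirement holds for discrete labels and for labels with a conditional Lebesgue density. No continuity is imposed on any density or regression function.

**Theorem 2.** Suppose Assumption 5 holds, and either

(a) $d=\infty$ and $n^{1/2}\delta_n\to\infty$, or

(b) $d=1$ and $n^{1/4}\delta_n\to\infty$.

Let $C_n$ be any honest sequence of regions, with access to all observed data. Then for every $v<v(\Sigma_d)$,
$$\limsup_{n\to\infty}\Pr\nolimits_{\mathbf P}\{n^{p/2}\operatorname{Vol}(C_n)\le v\}<1 .$$
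This remains true if honesty is required only over the tuples in $\mathcal M_n$ whose maps are invertible almost everywhere.

Theorem 2 allows regions of any shape. To combine it with Theorem 1, let $v^*(\mathbf P)$ be the infimum of those $v$ for which some honest sequence satisfies $\Pr_{\mathbf P}\{n^{p/2}\operatorname{Vol}(C_n)\le v\}\to1$.

**Corollary 1.** Under Assumption 5,
$$v^*(\mathbf P)=\begin{cases}v(\Sigma_\infty),& n^{-1/2}\ll\delta_n\ll n^{-1/4},\\ v(\Sigma_1),&\delta_n\gg n^{-1/4}.\end{cases}$$
The region $\widehat C_n$ of the corresponding degree attains each value.

The matrix $\Sigma_1$ is the familiar missing-data bound that would apply if $V$ had never been recorded in the sources. The second case applies even when $f_s=m_s$ at $\mathbf P$. Thus accurate predictors cannot be exploited unless their accuracy is guaranteed in advance.

The proof of Theorem 2 uses irregular maps. In the following class of models, the bound $\Sigma_\infty$ persists when the maps are known to be smooth.

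**Theorem 3.** Suppose the conditions of Theorem 2(a) hold, $W$ is absent, $Y$ is binary, and the maps $T_s$ are $C^\infty$ diffeomorphisms of a Euclidean space. Suppose the target covariate density is smooth and positive. Suppose $\eta(x)=P_0(Y=1\mid X=x)\in(0,1)$ is smooth, with nonvanishing gradient and connected level sets. Then the conclusion of Theorem 2(a) holds for regions that are honest only over the tuples in $\mathcal M_n$ whose maps are $C^\infty$ diffeomorphisms.

Logistic and probit models with a nonzero slope satisfy the conditions on $\eta$.

For binary labels, the sources can also communicate through pseudo-labels. Let source $s$ round $f_s$ to a grid of mesh $n^{-1/3}$. Let $\widetilde y_i$ be the average label among its observations that have the same rounded prediction as observation $i$.

**Corollary 2.** Suppose $W$ is absent, $Y$ is binary, $e(y)=y$, and the predictors take values in $[0,1]$. Theorem 1 with $d=\infty$ remains true when each labeled source's average of $B_{\Psi_j}$ is replaced by its average of $\Psi_j(\widetilde y_i)$.

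In this setting and in the first regime of Corollary 1, the histogram of recalibrated pseudo-labels is therefore as useful as the entire labeled source sample. Calibration is used to remove bias in a related way by van der Laan et al. (2024).

### 3.3 Theoretical Comparisons with MPPI and Classical Inference

If every source is unlabeled, then $r_L=1$, and (2) becomes
$$\Sigma_1=\Sigma_\infty=\operatorname{cov}(\varphi)-(1-r_+)\operatorname{cov}\{E(\varphi\mid W)\}.$$
This is the semi-supervised bound of Xu et al. (2025, Theorem 4.1) with $W$ in place of $X$. Theorem 2(a) then gives the following.

**Corollary 3.** Suppose Assumption 5 holds, $n^{1/2}\delta_n\to\infty$, $W$ is absent and $L=\{0\}$. If $n^{p/2}\operatorname{Vol}(C_n)$ converges in probability under $\mathbf P$ to a constant below $v(\operatorname{cov}\varphi)$, then $C_n$ is not honest.

Corollary 3 applies to domain-shift MPPI with fixed pretrained predictors whenever its limiting volume is below the classical one. It does not contradict Theorem 5 of Li, Jiang and Zhang (2026). It shows that a gain under their Assumption 11 depends on knowledge of the maps that the samples cannot supply uniformly over the model.

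In the next two examples $W$ is absent, all sources are labeled, and the regression model is correctly specified. Unlabeled data would give no gain here even with known maps (Li, Jiang and Zhang, 2026, Section 7.1). The calculations are in Section E.

**Example 1.** Let $Y=\theta^*X+\sigma\varepsilon$, where $X$ and $\varepsilon$ are independent standard normal variables and $\theta^*\neq0$. Use squared loss, and put $R^2=\theta^{*2}/(\theta^{*2}+\sigma^2)$. The classical variance is $\sigma^2$, whereas
$$\frac{\Sigma_1}{\sigma^2}=1-(1-r_L)\,2R^2(1-R^2),\qquad \frac{\Sigma_\infty}{\sigma^2}=1-(1-r_L)\frac{2(1-R^2)}{2-R^2}.$$
With $R^2=0.2$ and three sources of sizes $2n$, $4n$ and $6n$, these ratios are about $0.70$ and $0.18$.

**Example 2.** Let $X$ be standard normal, let $Y$ follow a logistic model with slope $\theta^*\ne0$ and no intercept, and use logistic loss. If $r_L<1$, then $\Sigma_\infty<\Sigma_1=\operatorname{var}(\varphi)$. All the benefit of the sources disappears as $\delta_n$ crosses $n^{-1/4}$.

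## 4 Discussion

Under the stated assumptions, the first-order information that survives an unknown transport consists of Bayes risks. Formula (2) gives its value for each estimation problem.

### 4.1 Scope of the Results

Optimality refers to volume bounds that hold with probability tending to one. It does not concern expected volume at a single distribution. The estimator with $d=\infty$ needs an accuracy guarantee for its predictors, unlike PPI without shift. Theorem 2(b) shows that any improvement on $v(\Sigma_1)$ needs such a guarantee. Restricting the maps, for example to affine or optimal transport maps, gives a smaller model whose bound may be lower.

### 4.2 Future Work

We have not determined the optimal volume when $\delta_n\asymp n^{-1/4}$ or $\delta_n=O(n^{-1/2})$. The case in which different domains have accuracy guarantees on opposite sides of $n^{-1/4}$ also remains open.

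---

## Supplementary Material

### A Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** Fix a sequence of tuples in $\mathcal M_n$. Assumption 2, convexity and Taylor expansion give
$$\widehat\theta^{(0)}-\theta^*=A^{-1}\mathbb P_0\psi+o_p(n^{-1/2}),\qquad \widehat A-A=o_p(1),\qquad \mathbb P_0\|\widehat\psi-\psi\|^2=O_p(n^{-1}).$$

Let $b^\circ$ be $b$ with $m_s$ in place of $f_s$. Its law is the same in every domain. By (1) and Taylor's theorem,
$$|b_j-b_j^\circ|\le\|f_s(X)-m_s(X)\|,\qquad |E(b_j-b_j^\circ\mid X)|\le\|f_s(X)-m_s(X)\|^2 .$$
Put $\epsilon=\delta_n$ if $d=\infty$. Put $\epsilon=0$ if $d=1$, in which case $b=b^\circ$. Then
$$(\mathbb P_0-\mathbb P_L)(b-b^\circ)=O_p\{\sqrt k(\epsilon^2+\epsilon/\sqrt n)\},\qquad(\mathbb P_0-\mathbb P_L)b^\circ=O_p(\sqrt{k/n}). \tag{4}$$

Let $\Gamma_b=\operatorname{cov}(\psi,b^\circ)\{\operatorname{cov}(b^\circ)+I/k\}^{-1}$. Completing the square shows that, for every matrix $\Gamma$,
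$$\operatorname{cov}(\psi-\Gamma_bb^\circ)+\Gamma_b\Gamma_b^\top/k\ \preceq\ \operatorname{cov}(\psi-\Gamma b^\circ)+\Gamma\Gamma^\top/k. \tag{5}$$
Taking $\Gamma=0$ gives $\|\Gamma_b\|=O(\sqrt k)$.

Since $\epsilon=o(n^{-1/4})$, the two sample covariances in $\widehat\Gamma_b$ differ from their counterparts in $\Gamma_b$ by $O_p(kn^{-1/4})$. The ridge inverses have norm at most $k$. Hence $\|\widehat\Gamma_b-\Gamma_b\|=O_p(k^{5/2}n^{-1/4})$. The same bounds hold for $g$ and its population coefficient $\Gamma_g$. Combining these bounds with (4), $k\le\log n$ and $k\sqrt n\epsilon^2\to0$ gives
$$\sqrt n\,\widehat A(\widehat\theta-\theta^*)=U_n+o_p(1),\qquad U_n=\sqrt n\{\mathbb P_0\psi-\Gamma_b(\mathbb P_0-\mathbb P_L)b^\circ-\Gamma_g(\mathbb P_L-\mathbb P_+)g\}.$$

For the analysis, replace each source observation by $(T_s(X),Y)$, including any unobserved label. All observations are then i.i.d. from $P_0$, and
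$$U_n=\sqrt n\{\mathbb P_+\psi+(\mathbb P_L-\mathbb P_+)(\psi-\Gamma_gg)+(\mathbb P_0-\mathbb P_L)(\psi-\Gamma_bb^\circ)\}.$$
The three vectors of observation weights are orthogonal. Their squared norms are $\widehat r_+$, $\widehat r_L-\widehat r_+$ and $1-\widehat r_L$. Thus $U_n$ has mean zero and covariance
$$\Omega_n=\widehat r_+\operatorname{cov}(\psi)+(\widehat r_L-\widehat r_+)\operatorname{cov}(\psi-\Gamma_gg)+(1-\widehat r_L)\operatorname{cov}(\psi-\Gamma_bb^\circ).$$
By (5), $\widehat r_+\operatorname{cov}\psi\preceq\Omega_n\preceq\operatorname{cov}\psi$. The third absolute moments of the centered summands total $O(k^3/\sqrt n)$, so Lyapunov's theorem applies. The preceding bounds, and uniform integrability of $\|\psi\|^2$, also give $\widehat A\widehat\Sigma\widehat A-\Omega_n=o_p(1)$. This proves the normal limit.

At a fixed tuple, $\operatorname{cov}(\psi-\Gamma_bb^\circ)\succeq\operatorname{cov}(\psi-\Pi_d\psi)$. In (5), take the coefficients of a fixed finite approximation to $\Pi_d\psi$, padded with zeros. Letting $k\to\infty$ and then improving the approximation shows that this lower bound is the limit. Likewise $\operatorname{cov}(\psi-\Gamma_gg)\to\operatorname{cov}(\psi-\Pi_0\psi)$. The three components in (2) are orthogonal, so $A^{-1}\Omega_nA^{-1}\to\Sigma_d$. ∎

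**Proof of Corollary 2.** Let $f_s$ now denote the rounded predictor. Its error is at most $\delta_n+n^{-1/3}$, which satisfies the condition of Theorem 1. Since (1) is affine in $y$, replacing $Y_i$ by $\widetilde y_i$ does not change the average of $B_{\Psi_j}$. By Taylor's theorem, this average differs from that of $\Psi_j(\widetilde y_i)$ by at most $N_s^{-1}\sum_i\{\widetilde y_i-f_s(X_i)\}^2$.

Given the covariates, each group with a common rounded prediction contributes at most $1/4+\sum_{i\in\text{group}}\{m_s(X_i)-f_s(X_i)\}^2$ to the expectation of the last sum. There are $O(n^{1/3})$ groups. The change in (3) is therefore $O_p\{k(\delta_n^2+n^{-2/3})\}=o_p(n^{-1/2})$. ∎

### B Technical Lemmas

Throughout this section Assumption 5 holds. Write $P=P_0$, $m=m_0$ and $\pi(x)=P(Y\in\cdot\mid X=x)$. For signed measures, $\|\cdot\|_1$ is the total variation norm. Let $H(Q,Q')=\|\sqrt{dQ}-\sqrt{dQ'}\|_2$. We use $H^2\le\|Q-Q'\|_1\le2H$ and the elementary inequalities
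$$\|u\|_{L^2(Q')}\le\|u\|_{L^2(Q)}+\|u\|_\infty H,\qquad\|E_Qu-E_{Q'}u\|\le H\big(\|u\|_{L^2(Q)}+\|u\|_{L^2(Q')}\big). \tag{6}$$
If $H=o(n^{-1/2})$, the laws of samples of size $O(n)$ differ by $o(1)$ in total variation. A path $Q_t$ *has score $a$* at $Q$ if $\|\sqrt{dQ_t}-(1+ta/2)\sqrt{dQ}\|_2=o(t)$. Two paths with the same score are at Hellinger distance $o(t)$.

Let $\nu_s$ be the law obtained by drawing $X$ from $P_s$ and then $Y$ from $P(Y\in\cdot\mid W)$. Assumption 5 gives $P\ll\nu_0$.

In each domain, fix a refining sequence of finite partitions that generates the Borel sets of $V$. Let $J_s$ be the cell containing $V$ in domain $s$. For $Q\ll\nu_s$, let $Q^\flat$ draw $X$ from $Q$ and then $Y$ from $Q(Y\in\cdot\mid W,J_s)$. Then
$$\|Q^\flat-Q\|_1\to0\quad\text{as the partition is refined.} \tag{7}$$
Indeed, relative to $Q_X(dx)P(dy\mid w)$, the density of $Q^\flat$ is the conditional expectation of the density of $Q$ given $(W,J_s,Y)$. Martingale convergence gives (7).

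**Lemma 1.** We have $\mathcal B_1=L^2(W,Y)$. Moreover, let $u\in L^2(W,Y)^q$ and $\bar u=E(u\mid X)$, and let $F\in C^1(\mathbb R^q)$ have bounded gradient. Then
$$F(\bar u)+\nabla F(\bar u)^\top(u-\bar u)\in\mathcal B_\infty. \tag{8}$$

*Proof.* The generators of $\mathcal B_1$ are $g_i(W)$ and $g_i(W)e_l(Y)$. Suppose $a(W,Y)$ is orthogonal to all of them. The signed measure $E\{a\,g_i(W);Y\in\cdot\}$ has total mass zero and integrates $e$ to zero. Since means of $e$ determine probability measures, its positive and negative parts coincide. It therefore vanishes for every $i$, so $a=0$.

For (8), first let the coordinates of $u$ be finite combinations of these generators. Then $u=\Lambda(W,e(Y))$ and $\bar u=\Lambda(W,m(X))$, where $\Lambda(w,\cdot)$ is affine. If $F$ is a polynomial, the expression in (8) equals $B_{F\circ\Lambda}$, and $F\circ\Lambda$ is in the span of the dictionary. Polynomial approximation in $C^1$ on a cube gives (8) for general $F$.

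Finally, the expression in (8) is continuous in $u$ as a map into $L^2(P)$. This follows from the Lipschitz property of $F$, the boundedness and continuity of $\nabla F$, and dominated convergence. ∎

The next lemma is the main step. Put $\epsilon_t=t$ if $d=\infty$, and $\epsilon_t=\sqrt t$ if $d=1$.

**Lemma 2.** Let $c\in L^2(P)$ be orthogonal to $\mathcal B_d$, and suppose $c$ is bounded if $d=1$. As $t\downarrow0$, there are mean-zero functions $c_t\to c$ in $L^2(P)$ with $t\|c_t\|_\infty\to0$. There are also laws $R_t$ of $(X,X',Y)$, where $X$ and $X'$ share $W$, with the following properties.

(i) The law of $(X,Y)$ is $P^t=(1+tc_t)P$.

(ii) The law of $(X',Y)$ is absolutely continuous with respect to $\nu_0$ and is within $o(t^2)$ of $P$ in total variation.

(iii) $E_{R_t}\|R_t(Y\in\cdot\mid X,X')-\pi(X)\|_1^2+E_{R_t}\|m(X)-m(X')\|^2=O(\epsilon_t^2)$.

*Proof for $d=1$.* Take $c_t=c$ and $C>\|c\|_\infty$. With probability $1-tC$, draw $(X,Y)$ from $P$ and set $X'=X$. Otherwise draw $(X,Y)$ from $(1+c/C)P$, and draw $V'$ from $P(V\in\cdot\mid W,Y)$. This gives (i). Since $E(c\mid W,Y)=0$, the pair $(X',Y)$ has law exactly $P$.

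If we also condition on which branch was chosen, both distances in (iii) vanish on the first branch and are at most $2$ on the second. Jensen's inequality gives (iii).

*Proof for $d=\infty$.* Let $\kappa_t^2=\max\{t,\,E(c^2;|c|>t^{-1/2})\}$, so that $\kappa_t\to0$. Let $c_t$ be $c\,1\{|c|\le\kappa_t/t\}$ minus its mean. Then $c_t\to c$ in $L^2(P)$, $t\|c_t\|_\infty\le2\kappa_t$, and $E|c_t-c|\le2t\kappa_t$. By orthogonality, every bounded $B\in\mathcal B_\infty$ satisfies
$$|E_{P^t}B-E_PB|\le\gamma_t\|B\|_\infty,\qquad\gamma_t=2t^2\kappa_t=o(t^2). \tag{9}$$

Choose a partition, with $q$ cells, such that $\|P^\flat-P\|_1\le t^3$. Let $K(x)$ range over measurable probability vectors on these cells. Let $u(w,y)$ range over measurable functions with values in $[-1,1]^q$. Define
$$\mathcal G(K,u)=E_{P^t}\{K(X)^\top u(W,Y)\}-E_P\,u_{J_0}(W,Y).$$
Given $u$, take $F(x)=\tau\log\sum_j\exp(x_j/\tau)$ and $K=\nabla F(\bar u)$, and let $B$ be the function in (8). The difference $B-K^\top u$ is $\tau$ times the entropy of $K$, so it lies in $[0,\tau\log q]$. Also
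$$E_PB=E_PF(\bar u)\ge E_P\max_j\bar u_j\ge E_Pu_{J_0}.$$
Applying (9) and letting $\tau\downarrow0$ gives $\sup_K\mathcal G(K,u)\ge-\gamma_t$ for every $u$.

Both $K$ and $u$ range over convex, weakly compact subsets of $L^2$ spaces. The function $\mathcal G$ is affine and weakly continuous in each argument. By the minimax theorem (Sion, 1958), a single $K$ satisfies $\mathcal G(K,u)\ge-\gamma_t$ for all $u$. Equivalently, if $(X,Y)\sim P^t$ and $J'$ is drawn from $K(X)$, then the law of $(W,J',Y)$ is within $\gamma_t$ of the law of $(W,J_0,Y)$ under $P$.

Now draw $V'$ from $P(V\in\cdot\mid W,J_0=J')$. If that cell has conditional probability zero, use $P(V\in\cdot\mid W)$ instead. This defines $R_t$. The same last step turns the law of $(W,J_0,Y)$ under $P$ into $P^\flat$. Hence the law of $(X',Y)$ is within $\gamma_t+t^3$ of $P$. Given $(W,Y)$, the law of $V'$ is absolutely continuous with respect to $P(V\in\cdot\mid W)$. This proves (ii).

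The randomization did not use the label, so $R_t(Y\in\cdot\mid X,X')=P^t(Y\in\cdot\mid X)$. For small $t$ this law is within $4tE_P(|c_t|\mid X)$ of $\pi(X)$, which bounds the first term in (iii). Let $m^t(X)$ be the mean of $e(Y)$ under this law. Then $E_{R_t}\|m^t(X)-m(X)\|^2=O(t^2)$. By Pythagoras, with expectations under $R_t$,
$$E\|m^t(X)-m(X')\|^2-E\|m^t(X)-m(X)\|^2=E\|e(Y)-m(X')\|^2-E\|e(Y)-m(X)\|^2 .$$
Both terms on the right equal $E_P\|e(Y)-m(X)\|^2+o(t^2)$. For the first, use (ii). For the second, use (9) and the fact that
$$\|e(Y)-m(X)\|^2=\sum_l\{e_l(Y)^2-B_{z_l^2}(W,m(X),Y)\}$$
is a bounded element of $\mathcal B_\infty$. The triangle inequality completes the proof of (iii). ∎

We next convert a coupling of the domains into a random tuple that satisfies the transport model exactly.

**Lemma 3.** Let $M$ be a law of $(X_0,\dots,X_S,Y)$ under which all the $X_s$ share $W$. Suppose the law $M_s$ of $(X_s,Y)$ satisfies $M_s\ll\nu_s$ for each $s$. Let $\pi_M$ be the conditional law of $Y$ given all the covariates, and let $m_M=\int e\,d\pi_M$. Let $u(x,y)$ satisfy $\|u\|\le G_1+G_2$, where $G_1,G_2\in L^2(M_0)$. For every $n$ and $\epsilon>0$ there is a random tuple $(Q_0,\dots,Q_S)$ with these properties.

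(a) Every realization satisfies Assumption 1 with almost everywhere invertible maps. The $X$-marginal and the $Y$-marginal of $Q_0$ are those of $M_0$.

(b) For every realization and every $s\in L$,
$$\|E_{Q_s}\{e(Y)\mid X\}-f_s\|_{L^2(Q_s)}\le\|m_M-f_s(X_s)\|_{L^2(M)}+\epsilon,$$
$$E_{Q_0}\|Q_0(Y\in\cdot\mid X)-\pi(X)\|_1\le E_M\|\pi_M-\pi(X_0)\|_1+\epsilon .$$

(c) The average of $\bigotimes_sQ_s^{N_s}$ is within $\epsilon$ of $\bigotimes_sM_s^{N_s}$ in total variation.

(d) With probability at least $1-\epsilon$, $\|E_{Q_0}u-E_{M_0}u\|\le\epsilon$.

*Proof.* We will choose the partitions sufficiently fine, and then an integer $q$ sufficiently large. Put $J=(J_0,\dots,J_S)$.

Identify the range of each $V_s$ with a Borel subset of $\mathbb R$. Let $U_s$ be the conditional distribution function of $V_s$ given $(W,J_s)$ under $M$, evaluated at $V_s$. These conditional laws have no atoms. Thus $U_s$ is uniform and independent of $(W,J_s)$, and $(W,J_s,U_s)$ determines $X_s$ almost surely.

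Let $\omega=(\omega_{s,i})$ consist of independent uniform variables on $[0,1)$, and define
$$I_s=\lfloor qU_s\rfloor,\qquad U_s'=(qU_s+\omega_{s,I_s})\bmod1 .$$
Divide $[0,1)$ into consecutive intervals of lengths $M(J=j\mid W,J_s)$, one for each possible value $j$ of $J$. Let $\widetilde J_s$ index the interval that contains $U'_s$, and let $U_s''\in[0,1)$ be the relative position of $U_s'$ in that interval. Define $Q_s$ by drawing $X$ from $M_s$ and then $Y$ from $M(Y\in\cdot\mid W,J=\widetilde J_s)$.

For fixed $\omega$, the map $\Phi_s:X_s\mapsto(W,\widetilde J_s,I_s,U_s'')$ is invertible almost everywhere, because $\widetilde J_s$ determines $J_s$. Its image law is the product of the law of $(W,J)$ under $M$ and two uniform laws. This image does not depend on $s$. Hence $T_s=\Phi_0^{-1}\circ\Phi_s$ satisfies Assumption 1, and (a) follows.

For (b), let $\bar f_s=E_M\{f_s(X_s)\mid W,J_s\}$. The law of $(W,\widetilde J_s)$ and Jensen's inequality give
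$$\|E_{Q_s}\{e(Y)\mid X\}-\bar f_s\|_{L^2(Q_s)}=\|E_M(m_M-\bar f_s\mid W,J)\|_{L^2(M)}\le\|m_M-\bar f_s\|_{L^2(M)} .$$
By martingale convergence, $\bar f_s\to f_s$ in $L^2(M_s)$. This proves the first inequality. The second follows in the same way with $E_M\{\pi(X_0)\mid W,J_0\}$ in place of $\bar f_s$. The required convergence is (7), applied to the law that draws $X$ from $M_0$ and $Y$ from $\pi(X)$.

For (c), note that the law of the sampled covariates does not depend on $\omega$. Except with probability at most $\sum_sN_s^2/q$, no two observations in the same domain share a value of $I_s$. Given such covariates, averaging over $\omega$ makes their values of $U'_s$ independent and uniform. Their labels are then independent, with laws $M(Y\in\cdot\mid W,J_s)$. The averaged sample law is therefore within $2\sum_sN_s^2/q$ of $\bigotimes_s(M_s^\flat)^{N_s}$. Now apply (7).

For (d), the mean of $E_{Q_0}u$ over $\omega$ is $E_{M_0^\flat}u$. This tends to $E_{M_0}u$ by (6) and (7), since $M_0^\flat$ and $M_0$ have the same marginals. Moreover, $E_{Q_0}u$ is the sum over $i$ of the independent variables $E_{Q_0}(u;I_0=i)$. By Cauchy–Schwarz, its total variance is at most $E_{M_0^\flat}\|u\|^2/q$. Chebyshev's inequality gives (d). ∎

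The last lemma is the usual Bayesian argument for a locally asymptotically normal experiment, applied to volume.

**Lemma 4.** Suppose that for each $h\in\mathbb R^p$, under $\Pr_{n,0}$,
$$\log\frac{d\Pr_{n,h}}{d\Pr_{n,0}}=h^\top\Delta_n-\tfrac12h^\top\mathcal Ih+o_p(1),\qquad\Delta_n\xrightarrow{d}\mathcal N(0,\mathcal I),\qquad\mathcal I\succ0 .$$
Let $D$ be invertible, and suppose $\liminf_n\Pr_{n,h}(\theta^*+Dh/\sqrt n\in C_n)\ge1-\alpha$ for every $h$. If $\Pr_{n,0}\{n^{p/2}\operatorname{Vol}(C_n)\le v\}\to1$ along a subsequence, then $v\ge v(D\mathcal I^{-1}D^\top)$.

*Proof.* Work along the subsequence. Put $\Lambda_n(h)=\exp(h^\top\Delta_n-h^\top\mathcal Ih/2)$. Let $\mathcal E_n(h)$ be the event that $\theta^*+Dh/\sqrt n\in C_n$, $n^{p/2}\operatorname{Vol}(C_n)\le v$ and $\|\Delta_n\|\le C$. Contiguity and Le Cam's third lemma give
$$\liminf_nE_{n,0}\{\Lambda_n(h);\mathcal E_n(h)\}\ge1-\alpha-\Pr\{\|\mathcal N(\mathcal Ih,\mathcal I)\|>C\}. \tag{10}$$

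Let $\gamma=\mathcal N(0,I/\tau)$ and $Z(\Delta_n)=\int\Lambda_n\,d\gamma$. The probability measure $\Lambda_n\gamma/Z(\Delta_n)$ is normal with covariance $(\mathcal I+\tau I)^{-1}$. Let $\beta_\tau$ be the largest probability that $\mathcal N\{0,D(\mathcal I+\tau I)^{-1}D^\top\}$ assigns to a set of volume $v$. By Fubini's theorem,
$$\int E_{n,0}\{\Lambda_n(h);\mathcal E_n(h)\}\,\gamma(dh)\le\beta_\tau E_{n,0}\{Z(\Delta_n);\|\Delta_n\|\le C\}\le\beta_\tau+o(1).$$
The last step uses weak convergence and $EZ(\Delta)=1$ for $\Delta\sim\mathcal N(0,\mathcal I)$.

Integrate (10), apply Fatou's lemma and let $C\to\infty$. This gives $\beta_\tau\ge1-\alpha$. Among sets of a given volume, a superlevel set of the normal density has the largest probability. Thus $v\ge v\{D(\mathcal I+\tau I)^{-1}D^\top\}$. Let $\tau\downarrow0$. ∎

### C Proof of Theorem 2

Put $t=n^{-1/2}$. In both cases of the theorem, $\epsilon_t=o(\delta_n)$.

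**Step 1: a reference experiment.** Choose a mean-zero vector $\beta(W,m(X),Y)\in\mathbb R^p$ whose coordinates are finite combinations of the generators of $\mathcal B_d$, and which approximates
$$r_+\Pi_0\varphi+r_L(\Pi_d\varphi-\Pi_0\varphi)$$
in $L^2(P)$. It is bounded, and it is Lipschitz in its second argument.

If $d=\infty$, put $c=\varphi-\Pi_\infty\varphi$. If $d=1$, let $c$ be a truncation of $\varphi$ minus the conditional mean of that truncation given $(W,Y)$. Define
$$a_0=\beta+c,\qquad a_s=\beta(W,m_s(X),Y)\ \ (s\in L\setminus\{0\}),\qquad a_s=E_P(\beta\mid W)\ \ (s\notin L).$$
Put $\mathcal I=\sum_s\rho_sE_{P_s}a_sa_s^\top$ and $D=E_P\varphi a_0^\top$. By orthogonality, both matrices tend to $\Sigma_d\succ0$ as the approximations improve. We may therefore assume that both are invertible.

Let $\Pr_{n,h}$ be the law of the observed data when domain $s$ has law proportional to $\{1+\tanh(th^\top a_s)\}P_s$. These paths have scores $h^\top a_s$, so the likelihood expansion of Lemma 4 holds with information $\mathcal I$ (van der Vaart, 1998, Lemma 25.14 and Example 25.16). They need not satisfy Assumption 1. We show nevertheless that, for each fixed $h$,
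$$\liminf_n\Pr\nolimits_{n,h}(\theta_n\in C_n)\ge1-\alpha,\qquad\theta_n=\theta^*+tDh. \tag{11}$$
Lemma 4 then proves the theorem, because $D\mathcal I^{-1}D^\top$ can be made arbitrarily close to $\Sigma_d$.

**Step 2: coupling the domains.** Apply Lemma 2 to $h^\top c$, obtaining $c_t$ and $R_t$, and set $X_0=X$. Extend $R_t$ by conditionally independent draws as follows.

- For a labeled source, draw $X_s$ from its law under $P_s$ given $T_s(X_s)=X'$. Then $m_s(X_s)=m(X')$ almost surely.
- For an unlabeled source, draw $V_s$ from $P_s(V\in\cdot\mid W)$.

Both kernels carry $\nu_0$ to $\nu_s$, and the first carries $P$ to $P_s$. Let $M$ be the extended law reweighted by $1+th^\top\beta(W,m(X),Y)$ and normalized. Then $M_s\ll\nu_s$ for all $s$.

The target marginal satisfies
$$\frac{dM_0}{dP}=\frac{(1+th^\top\beta)(1+tc_t)}{1+O(t^2)} .$$
This density tends to one uniformly, and $M_0$ has score $h^\top a_0$. Taylor expansion also gives
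$$E_{M_0}\nabla\ell_{\theta_n}=tADh-tE_P(\psi a_0^\top)h+o(t)=o(t). \tag{12}$$

To find the source marginals, let $M'$ be defined like $M$, with $m(X')$ in place of $m(X)$ in the weight. By Lemma 2(iii) and the Lipschitz property of $\beta$, we have $H(M,M')=O(t\epsilon_t)=o(t)$. By Lemma 2(ii), the law of $(X',Y)$ under $M'$ is within $o(t^2)$ of $(1+th^\top\beta)P$ in total variation, and hence within $o(t)$ in Hellinger distance. Applying the two kernels shows that the observed part of each $M_s$ has score $h^\top a_s$. Thus the observed data under $\bigotimes_sM_s^{N_s}$ have a law within $o(1)$ of $\Pr_{n,h}$.

The reweighting changes the conditional law of $Y$ given $(X',X_0,\dots,X_S)$ by $O(t)$, uniformly. Lemma 2(iii) and Jensen's inequality therefore give
$$E_M\|\pi_M-\pi(X_0)\|_1^2=O(\epsilon_t^2),\qquad\|m_M-m_s(X_s)\|_{L^2(M)}=O(\epsilon_t)\quad(s\in L). \tag{13}$$
Since $H(M_s,P_s)=O(t)$ for $s\in L$, Assumption 5 and (6) imply
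$$\|m_M-f_s(X_s)\|_{L^2(M)}\le\delta_n/2+O(\epsilon_t). \tag{14}$$

**Step 3: tuples in the model.** Apply Lemma 3 with $u=\nabla\ell_{\theta_n}$ and $\epsilon=t^2$. Retain the realizations that satisfy the bound in (d). All estimates below are uniform over these realizations.

By (12), $E_{Q_0}u=o(t)$. By (13) and Lemma 3, $\|Q_0-P\|_1\to0$. The two marginals of $Q_0$ have densities $1+o(1)$, uniformly, relative to those of $P$. In particular, the third moments of $G_1$ and $G_2$ converge to their values under $P$, and $(G_1+G_2)^2$ is uniformly integrable.

It remains to make the parameter exactly $\theta_n$. Fix a bounded function $\zeta(x,y)\in\mathbb R^p$ for which $\operatorname{cov}_P(\psi,\zeta)$ is invertible. A truncation of $\psi$ at a high level will do. Then
$$\lambda=-\operatorname{cov}_{Q_0}(u,\zeta)^{-1}E_{Q_0}u=o(t).$$
Using the maps $T_s$ supplied by Lemma 3, define
$$d\widetilde Q_s=\big[1+\lambda^\top\{\zeta(T_s(x),y)-E_{Q_0}\zeta\}\big]\,dQ_s .$$
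For large $n$, this tuple belongs to $\mathcal M_n$, for the following reasons.

- It satisfies Assumption 1 with the same invertible maps.
- We have $E_{\widetilde Q_0}\nabla\ell_{\theta_n}=0$, so $\theta_n$ minimizes the risk. By uniform integrability, the Hessian and the score covariance converge to their values under $P$. The strict inequalities of Assumption 2 therefore persist, and $\theta(\widetilde Q_0)=\theta_n$.
- The last reweighting changes covariate densities and conditional means by $o(t)$, uniformly. By (14) and Lemma 3(b), the predictor errors are at most $\delta_n/2+O(\epsilon_t)\le\delta_n$.

**Step 4: transferring coverage.** By honesty, $C_n$ covers $\theta_n$ with probability at least $1-\alpha-o(1)$ under every such tuple. Since $H(\widetilde Q_s,Q_s)=o(t)$, the same holds under every retained tuple $(Q_0,\dots,Q_S)$. The discarded realizations have probability at most $t^2$. Averaging over realizations and applying Lemma 3(c) gives the same coverage under $\bigotimes_sM_s^{N_s}$. Step 2 now yields (11). ∎

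### D Proof of Theorem 3

Changing source coordinates by $T_s$, we may assume $P_s=P$ for all $s$. Let $\mu(x)$ be the covariate density and $\mu(x,y)$ the joint density. Define
$$\mathcal C=\{\operatorname{div}_x(\xi(x)\mu(x,y))/\mu(x,y):\ \xi\text{ a smooth, compactly supported vector field}\}.$$

We first show that $\mathcal C^\perp\subset\mathcal B_\infty$. Write $B\in\mathcal C^\perp$ as $u_0(x)+u_1(x)\{y-\eta(x)\}$. Both $u_0$ and $u_1$ are locally square-integrable. Orthogonality says that
$$\int\{u_0\operatorname{div}(\mu\xi)+u_1\,\mu\,\xi^\top\nabla\eta\}\,dx=0\quad\text{for all }\xi .$$
Thus $\nabla u_0=u_1\nabla\eta$ in the sense of distributions. In local coordinates whose first coordinate is $\eta$, the function $u_0$ depends only on $\eta$ and has weak derivative $u_1$. Since the level sets are connected, $u_0=\Psi(\eta)$ and $u_1=\Psi'(\eta)$ for a single function $\Psi$. This function is locally $H^1$ on the range of $\eta$, and
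$$EB^2=E\{\Psi(\eta)^2+\eta(1-\eta)\Psi'(\eta)^2\}.$$

We approximate $\Psi$ in this norm. First truncate its values, and then clamp its argument to a compact subinterval of the range of $\eta$. Both steps converge by dominated convergence. The resulting derivative is square-integrable for the sum of Lebesgue measure on $[0,1]$ and the law of $\eta(X)$. Approximate it by polynomials in that space. Suitable antiderivatives then converge uniformly. Since $\eta$ is an affine function of a coordinate of $m$, we obtain $B\in\mathcal B_\infty$.

Consequently each coordinate of $\varphi-\Pi_\infty\varphi$ lies in the closure of $\mathcal C$. In Step 1 of Section C, choose $\beta$ as before and take an approximation $c\in\mathcal C^p$, with vector fields $\xi_{0,1},\dots,\xi_{0,p}$. For labeled sources, take $\xi_{s,j}=0$. For unlabeled sources, choose the fields so that
$$a_{s,j}=E(\beta_j\mid X)+\operatorname{div}(\mu\xi_{s,j})/\mu$$
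is arbitrarily small in $L^2$. This is possible because a function orthogonal to every $\operatorname{div}(\mu\xi)/\mu$ is constant. Again $\mathcal I$ and $D$ can be made arbitrarily close to $\Sigma_\infty$.

For fixed $h$, define $Q_s$ by requiring that
$$\Big(X+t\sum_jh_j\xi_{s,j}(X),\ Y\Big)\sim(1+th^\top\beta)P\quad\text{when }(X,Y)\sim Q_s .$$
For small $t$, these laws are related by smooth diffeomorphisms. Their densities relative to $P$ are $1+O(t)$ uniformly, and their observed parts have scores $h^\top a_s$. The predictor errors are at most $\delta_n/2+O(t)$, and (12) holds for $Q_0$. The reweighting in Step 3 of Section C preserves the maps and makes the parameter exactly $\theta_n$. Hence (11) holds, and Lemma 4 completes the proof. ∎

### E Calculations for the Examples

**Example 1.** Here $\varphi=\sigma X\varepsilon$. Gaussian conditioning gives $\operatorname{var}\{E(\varphi\mid Y)\}=2\sigma^2R^2(1-R^2)$, which yields $\Sigma_1$. For $\Sigma_\infty$, put
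$$B=\theta^*(X^2-1)+2\sigma X\varepsilon,\qquad c=1-X^2+\theta^*X\varepsilon/\sigma .$$
Apply Lemma 1 with $u=Y$ and with Huber approximations to $F(x)=x^2$. Dominated convergence shows that $B\in\mathcal B_\infty$.

If $\mu(x,y)$ is the joint density, then $c=\partial_x(x\mu)/\mu$. Integration by parts gives, for every dictionary element,
$$E(cB_\Psi)=-E\big[X\langle\nabla^2\Psi(m(X))\,m'(X),\,e(Y)-m(X)\rangle\big]=0 .$$
Since $\varphi=\sigma^2(B+\theta^*c)/(2\sigma^2+\theta^{*2})$, we have $\Pi_\infty\varphi=\sigma^2B/(2\sigma^2+\theta^{*2})$. Its variance is $2\sigma^2(1-R^2)/(2-R^2)$.

**Example 2.** Here $\varphi=X\{Y-\eta(X)\}/A$. The function $\eta(1-\eta)$ is even, so $E(\varphi Y)=E\{X\eta(1-\eta)\}/A=0$. Hence $\Pi_1\varphi=0$. For $B=\eta^2+2\eta(Y-\eta)\in\mathcal B_\infty$, however,
$$E(\varphi B)=2E\{X(\eta-\tfrac12)\eta(1-\eta)\}/A\ne0,$$
because $X(\eta-\tfrac12)$ has the sign of $\theta^*$ almost surely. Hence $\Pi_\infty\varphi\neq0$.

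## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382, 669–674.

Angelopoulos, A. N., Duchi, J. C. and Zrnic, T. (2024). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Ben-David, S., Lu, T., Luu, T. and Pál, D. (2010). Impossibility theorems for domain adaptation. *Proceedings of AISTATS*.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 265–272.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Courty, N., Flamary, R., Tuia, D. and Rakotomamonjy, A. (2017). Optimal transport for domain adaptation. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 39, 1853–1865.

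Cowen-Breen, C., Agarwal, A., Bates, S., Cohen, W. W., Eisenstein, J., Globerson, A. and Fisch, A. (2026). Multiple-prediction-powered inference. arXiv:2603.27414.

Ge, J., Mukherjee, D. and Fan, J. (2024). Optimal aggregation of prediction intervals under unsupervised domain shift. *Advances in Neural Information Processing Systems* 37, 73605–73637.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102, 359–378.

Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* 35, 1419–1455.

Lee, S. Y. and Kim, J. K. (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* 110, 1041–1054.

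Li, W., Jiang, F. and Zhang, X. (2026). Multi-source prediction-powered inference. arXiv:2606.21232.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66, 783–801.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association* 118, 1645–1658.

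Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

Zou, R., Witten, D. and Williamson, B. (2026). Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332.
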